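\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\vn}{\mathsf{v}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Testing Correlation in Graphs by Counting Paths with Chords:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
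Huang and Yang proved that any constant correlation between two unlabeled Erd\H{o}s--R\'enyi graphs of density $p\ge n^{-1+\delta}$ can be detected in polynomial time with error at most $0.05$. We give a self-contained proof of about two pages. The variance under the alternative, which is the long part of the earlier argument, is bounded with one counting identity, and the motifs are paths with chords. We also give an independent short proof that uses no motifs and makes the error tend to zero. It guesses constantly many matched vertices and computes a spectral norm.
\end{abstract}

\section{Introduction}

Two networks on the same population tend to share edges, but this is hard to see once the vertex labels are removed. Barak et al.~\cite{BCL} posed the task as a hypothesis testing problem. One observes two graphs $G_1,G_2$ on $[n]=\{1,\dots,n\}$. Under the null hypothesis $\cH_0$ they are independent samples of the Erd\H{o}s--R\'enyi graph $\mathcal G(n,p)$. Under the alternative $\cH_1$ they come from the following model.

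\begin{definition}[Correlated Erd\H{o}s--R\'enyi graphs]
Let $\pi$ be a hidden uniform permutation of $[n]$. Given $\pi$, the pairs $(\ind{uv\in E(G_1)},\ind{\pi(u)\pi(v)\in E(G_2)})$, $u<v$, are independent. Each has $\mathrm{Bernoulli}(p)$ marginals and correlation coefficient $\rho$.
\end{definition}

Write $\cP_0,\cP_1$ for the two laws. The \emph{error} of a statistic $\cT$ with threshold $\tau$ is
\[
\err(\cT,\tau)=\cP_0(\cT\ge\tau)+\cP_1(\cT<\tau).
\]
Counting trees gives an efficient test when $\rho^2$ exceeds Otter's constant $\alpha\approx0.338$~\cite{MWXY}. Huang and Yang~\cite{HY} showed that, when the average degree is a power of $n$, counting other small graphs (motifs) works for every constant $\rho>0$. The purpose of this paper is to prove their theorem simply.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $\delta,\rho_0,\varepsilon\in(0,1)$ be constants. Suppose that $\min\{p,1-p\}\ge n^{-1+\delta}$ and $\rho\ge\rho_0$. Then there are a statistic $\cT$, computable in polynomial time, and a threshold $\tau$ with
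\[
\limsup_{n\to\infty}\ \err(\cT,\tau)\le\varepsilon .
\]
The statistic counts motifs of maximum degree three.
\end{theorem}

The case $\varepsilon=0.05$ is \cite[Theorem~1]{HY}. The hypothesis there reads $p\ge n^{-1+\delta}$, and $p\le1/2$ is assumed in the proof \cite[Lemma~5]{HY}. Some upper restriction is necessary, since both graphs are complete with high probability when $1-p=o(n^{-2})$. Complementing both graphs replaces $p$ by $1-p$ and preserves $\rho$, so from now on
\[
n^{-1+\delta}\le p\le 1/2 .
\]

Our proof keeps the statistic of \cite{MWXY,HY} and the use of Chebyshev's inequality. It replaces the two steps that carry the difficulty.
\begin{itemize}
\item \emph{The variance under $\cH_1$.} The argument in \cite[Appendices A.2, B.2 and C]{HY} separates three types of overlap, estimates the probability that $\pi$ aligns two subgraphs, and bounds the sizes of symmetric differences. We fix $\pi$ and apply one identity, \eqref{eq:identity}, to vertices and to edges alike. It bounds all the error terms at once.
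\item \emph{The motif family.} We attach $k$ chords to a path. The size and the sparsity of this family each take a few lines to check. No automorphism count appears in either step.
\end{itemize}

With motifs of constant size the error bound is a positive constant. A different short argument removes this limitation.

\begin{theorem}\label{thm:strong}
Let $\delta\in(0,1)$ and $\rho\in(0,1]$ be constants, and suppose that $\min\{p,1-p\}\ge n^{-1+\delta}$. Then there are a statistic $\cT$, computable in polynomial time, and a threshold $\tau$ with $\err(\cT,\tau)\to0$.
\end{theorem}

Vanishing error can also be deduced from the matching algorithm of Ding and Li~\cite{DL}, so in both theorems our contribution is the proof. The proof of Theorem~\ref{thm:main} quotes no result from the literature. That of Theorem~\ref{thm:strong} quotes the standard bound on the norm of a random matrix.

\subsection{Test Statistics}

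For a pair $e$ of distinct vertices put
\[
A_e=\frac{\ind{e\in E(G_1)}-p}{\sqrt{p(1-p)}},\qquad
B_e=\frac{\ind{e\in E(G_2)}-p}{\sqrt{p(1-p)}} .
\]
These variables have mean $0$, variance $1$, and absolute value at most $p^{-1/2}$. A \emph{copy} of a motif $\M$ is a subgraph $S\cong\M$ of the complete graph on $[n]$. Let $N_\M$ be the number of copies, and write $A_S=\prod_{e\in E(S)}A_e$ and $B_S=\prod_{e\in E(S)}B_e$. For a family $\cM$ of motifs define
\[
X_\M=\frac1{\sqrt{N_\M}}\sum_{S\cong\M}A_S,\qquad
Y_\M=\frac1{\sqrt{N_\M}}\sum_{S\cong\M}B_S,\qquad
\cT_\cM=\sum_{\M\in\cM}X_\M Y_\M .
\]
For motifs with equally many edges this is, up to scaling, the statistic of \cite{MWXY,HY}. The statistic for Theorem~\ref{thm:strong} is defined in Section~\ref{sec:spectral}.

\subsection{Related Work}

\emph{Motif counting.} Summing over a super-exponentially large family, and subdividing edges to make it sparse, are ideas of Barak et al.~\cite{BCL}, whose test covers two intervals of densities. Mao, Wu, Xu and Yu~\cite{MWXY} introduced the centered statistic. Their Propositions~1 and~2 (arXiv numbering) give its moments for general families and already imply a criterion like our Theorem~\ref{thm:admissible}; we offer a short proof of that criterion. Indexing subdivided motifs by permutations is taken from \cite[Section~4]{HY}, where the chords are attached to a chain of cycles. The principle that paired copies dominate the moments of subgraph counts is classical; see Ruci\'nski~\cite{Ruc} and Janson~\cite{Jan}.

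\emph{Graph matching.} Ding and Li~\cite{DL} recover $\pi$ for constant $\rho$ and $p=n^{-a+o(1)}$, $a<1$. They guess constantly many matched pairs, called seeds, and run an iteration whose analysis compares Bernoulli and Gaussian processes. Huang, Jiao, Li and Li~\cite{HJLL} replace the iteration by seeded path counts in dense geometric graphs. Our use of seeds and large neighborhoods in Section~\ref{sec:spectral} follows Mossel and Xu~\cite{MX} and the initialization in~\cite{DL}.

\emph{Spectral methods.} Cullina et al.~\cite{CKMP} observed that a matching resembles a planted dense subgraph on $n$ of the $n^2$ vertices of the product graph. Section~\ref{sec:spectral} carries over the planted clique method of Alon, Krivelevich and Sudakov~\cite{AKS}: guess a few planted vertices, shrink the instance, and compute an eigenvalue. Matrices indexed by candidate matches were used earlier in~\cite{LH,Feizi}.

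\subsection{Notation and Paper Organization}

A graph $F$ has $\vn(F)$ vertices and $\en(F)$ edges. Unions and intersections of graphs are taken on vertex sets and on edge sets separately, so they may have isolated vertices. Subscripts $0$ and $1$ on $\E$ and $\Var$ refer to the hypothesis. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$.

Section~\ref{sec:general} bounds the error of $\cT_\cM$ and Section~\ref{sec:family} constructs $\cM$. These two sections are the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:spectral} and Appendix~\ref{app} prove Theorem~\ref{thm:strong} independently of them. Section~\ref{sec:discussion} lists two questions.

\section{Motif Counting for a General Family}\label{sec:general}

The following is a fixed-size form of \cite[Definition~2]{HY}.

\begin{definition}\label{def:admissible}
A nonempty family $\cM$ of pairwise non-isomorphic motifs, not depending on $n$, is \emph{admissible with $K\ge1$ edges} if
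\begin{enumerate}
\item every member is connected and has $K$ edges;
\item $n^{\vn(F)}p^{\en(F)}\to\infty$ for every subgraph $F$ of a member with $\vn(F)\ge1$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:admissible}
Let $\cM$ be admissible with $K$ edges, let $\rho\ge\rho_0$, and put $\tau=\frac12|\cM|\rho^K$. Then
\[
\err(\cT_\cM,\tau)\le\frac{12}{|\cM|\rho^{2K}}+o(1).
\]
\end{theorem}

Relabeling $G_2$ does not change $\cT_\cM$, so we may take $\pi$ to be the identity. Under $\cH_1$ the pairs $(A_e,B_e)$ are then independent, with $\E_1[A_eB_e]=\rho$.

\subsection{Type I Error Control via Orthogonality}

For copies $S,S'$ of members of $\cM$, independence across edges gives
\[
\E[A_S]=0,\qquad \E[A_SA_{S'}]=\ind{S=S'},\qquad \E_1[A_SB_{S'}]=\rho^K\ind{S=S'}.
\]
Thus the $X_\M$ are centered and orthonormal, as are the $Y_\M$, and $\E_1[X_\M Y_\M]=\rho^K$. Under $\cH_0$ the two families are independent. Hence
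\begin{equation}\label{eq:moments}
\E_0\cT_\cM=0,\qquad \Var_0\cT_\cM=|\cM|,\qquad \E_1\cT_\cM=|\cM|\rho^K=2\tau .
\end{equation}

\subsection{Type II Error Control via a Multiplicity Identity}

\begin{proposition}\label{prop:fourth}
If $\cM$ is admissible with $K$ edges and $\M,\M'\in\cM$, then
\[
\E_1[X_\M Y_\M X_{\M'}Y_{\M'}]\le\rho^{2K}+2\cdot\ind{\M=\M'}+o(1).
\]
\end{proposition}

\begin{proof}
The left side equals
\begin{equation}\label{eq:expand}
\frac1{N_\M N_{\M'}}\sum_{S_1,S_2\cong\M}\ \sum_{S_3,S_4\cong\M'}\E_1[A_{S_1}B_{S_2}A_{S_3}B_{S_4}].
\end{equation}
For a vertex or edge $x$ of $U=S_1\cup S_2\cup S_3\cup S_4$, let $m(x)$ be the number of indices $a$ with $x\in S_a$. Each expectation factors over the edges of $U$, and it vanishes if some edge has $m(e)=1$. So we may assume that $m\ge2$ on all edges. Then $m\ge2$ on all vertices too, because $U$ has no isolated vertex. Put
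\[
F=S_1\cap S_2\cap(S_3\cup S_4),\qquad F'=S_3\cap S_4\cap(S_1\cup S_2).
\]
An element of two, three or four of the copies lies in none, one or both of $F,F'$, respectively. That is,
\begin{equation}\label{eq:identity}
m(x)-2=\ind{x\in F}+\ind{x\in F'}\qquad\text{for every vertex and every edge $x$ of $U$.}
\end{equation}

The factor of an edge $e$ is at most $p^{-(m(e)-2)/2}$ in absolute value: bound all but two of its variables by $p^{-1/2}$ and apply Cauchy--Schwarz to those two. Summing \eqref{eq:identity} over edges, and then over vertices, gives
\[
\bigl|\E_1[A_{S_1}B_{S_2}A_{S_3}B_{S_4}]\bigr|\le p^{-(\en(F)+\en(F'))/2},\qquad
\vn(U)=\vn(\M)+\vn(\M')-\frac{\vn(F)+\vn(F')}2 .
\]
Under permutations of $[n]$ the quadruples fall into $O(1)$ orbits, each of size at most $n^{\vn(U)}$. Since $N_\M N_{\M'}=\Theta(n^{\vn(\M)+\vn(\M')})$, an orbit contributes
\[
O\Bigl(\bigl(n^{\vn(F)}p^{\en(F)}\bigr)^{-1/2}\bigl(n^{\vn(F')}p^{\en(F')}\bigr)^{-1/2}\Bigr)
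\]
to \eqref{eq:expand}. As $F\subseteq S_1$ and $F'\subseteq S_3$, admissibility makes this $o(1)$ unless both $F$ and $F'$ have no vertices, that is, unless $m\equiv2$.

If $m\equiv2$, an edge and its endpoints lie in the same two copies, so this pair of indices is constant on each component of $U$. Each $S_a$ is connected and is therefore a whole component. Hence the four copies coincide in two pairs, and the two pairs share no vertex. The pairing $S_1=S_2$, $S_3=S_4$ gives at most $N_\M N_{\M'}$ terms, each equal to $\rho^{2K}$. Each of the other two pairings requires $\M=\M'$ and gives at most $N_\M N_{\M'}$ terms, each at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:admissible}]
Summing Proposition~\ref{prop:fourth} over $\M,\M'$ and subtracting $(\E_1\cT_\cM)^2$ gives $\Var_1\cT_\cM\le2|\cM|+o(1)$. By \eqref{eq:moments} and Chebyshev's inequality,
\[
\err(\cT_\cM,\tau)\le\frac{\Var_0\cT_\cM+\Var_1\cT_\cM}{\tau^2}\le\frac{12}{|\cM|\rho^{2K}}+o(1).\qedhere
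\]
\end{proof}

\section{Paths with Chords: Construction and Detection Guarantee}\label{sec:family}

We now need admissible families whose size grows faster than exponentially in $K$. Put $t=\lfloor1/\delta\rfloor+1\ge2$ and let $k\ge2$. For a permutation $\sigma$ of $[k]$, build a motif $\M_\sigma$ as follows. Start with a path $x_0x_1\cdots x_{2kt}$, the \emph{spine}. For each $i\in[k]$, join $x_{it}$ to $x_{(k+\sigma(i))t}$ by a \emph{chord}, which is a path of $t$ edges with new interior vertices. The motif is connected and has maximum degree three. It has $K=3kt$ edges and at most $K$ vertices. Let $\cM_k$ contain one $\M_\sigma$ from each isomorphism class.

\begin{lemma}\label{lem:family}
The family $\cM_k$ is admissible with $K$ edges, and $|\cM_k|\ge k!/4^K$.
\end{lemma}

\begin{proof}
The edges of $\M_\sigma$ split into $3k$ paths of length $t$ with disjoint interiors. Suppose a subgraph $F$ uses $j$ edges of one such path. If $j=t$, it contains all $t-1$ interior vertices. If $j<t$, it contains at least $j$ of them: assign to each used edge its endpoint nearer to a fixed unused edge. Hence $\vn(F)\ge(1-1/t)\en(F)$. Since $1/t<\delta$, we have $\vn(F)>(1-\delta)\en(F)$ whenever $\vn(F)\ge1$, and so
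\[
n^{\vn(F)}p^{\en(F)}\ge n^{\vn(F)-(1-\delta)\en(F)}\to\infty .
\]

The permutation $\sigma$ can be read off from the unlabeled motif once its directed spine is marked, because the remaining edges form the chords. A graph with $K$ edges and maximum degree three has at most $2K\cdot2^{2kt-1}\le4^K$ directed paths of length $2kt$. So each isomorphism class arises from at most $4^K$ permutations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:family},
\[
|\cM_k|\rho^{2K}\ge k!\,(\rho_0/2)^{6tk},
\]
which tends to infinity with $k$. Fix $k$ so that it exceeds $12/\varepsilon$, and apply Theorem~\ref{thm:admissible}. Since $K$ is a constant, listing all copies computes $\cT_{\cM_k}$ in $O(n^K)$ operations.
\end{proof}

\begin{remark}[Size of the motifs]\label{rmk:size}
The choice $k=\lceil2e(2/\rho_0)^{6t}\rceil$ gives error at most $12\cdot2^{-k}+o(1)$. Since $t\le2/\delta$, motifs with $O_\delta(\rho_0^{-12/\delta})$ edges suffice for error $0.05$. The exponent stated in \cite[Theorem~5]{HY} is $24/\delta$.
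\end{remark}

\begin{remark}[Growing motifs]
The same proof allows $K$ to grow. Let the motifs have at most $V\le K+1$ vertices, and suppose that the quantities in Definition~\ref{def:admissible}(2) are all at least $\Phi\ge1$. There are at most $(4V)^{4V}$ orbits, and $N_\M\ge(n/V)^{\vn(\M)}$. So the term $o(1)$ in Theorem~\ref{thm:admissible} is at most $4\rho^{-2K}(4V)^{6V}\Phi^{-1/2}$. For $\cM_k$ we may take $\Phi=n^{(\delta t-1)/(t-1)}$. The term then vanishes in the range $K=o(\log n/\max\{\log\log n,\log(1/\rho)\})$ considered in~\cite{HY}.
\end{remark}

\section{Extension to Vanishing Error via a Spectral Statistic}\label{sec:spectral}

View $A$ and $B$ as symmetric matrices with zero diagonal. The matrix $A\otimes B$ has entry $A_{ii'}B_{jj'}$ in row $(i,j)$ and column $(i',j')$. Its spectral norm is of order $n$, and under $\cH_1$ the indicator of the true pairs $(i,\pi(i))$ has Rayleigh quotient about $\rho n$. So the signal falls short of the noise by only a constant factor. We gain that factor by giving each vertex $i$ a list of at most $\beta n$ candidates for $\pi(i)$, with $\beta$ a small constant, and discarding all other pairs.

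We use the following standard bound.

\begin{lemma}[{\cite[Corollary~3.12 and Remark~3.13]{BvH}}]\label{lem:norm}
There are absolute constants $C\ge1$ and $c>0$ with the following property. Let $X$ be a symmetric random matrix of order at most $m$. Suppose its entries on and above the diagonal are independent and centered, with variance at most $1$ and absolute value at most $b$. Then $\mathbb P(\|X\|\ge C\sqrt m)\le m\exp(-cm/b^2)$.
\end{lemma}

Fix the constants
\[
\beta=\Bigl(\frac{\rho}{120C^2}\Bigr)^2,\qquad
\gamma=\frac\rho2\Bigl(\frac\rho{100}\Bigr)^{1/\delta},\qquad
\eta=\frac{\beta\gamma}{12},\qquad
\ell=\lceil5\eta^{-3}\rceil .
\]
Put $\Delta=2np$. Let $h\ge0$ be the largest integer with $\Delta^h\le\eta n$, and put $D=\Delta^h$. Then
\begin{equation}\label{eq:D}
h\le1/\delta,\qquad D\le\eta n,\qquad 1/p\le2D/\eta .
\end{equation}
Split $[n]$ into three fixed sets $Q,L,R$ of nearly equal size. The statistic is built in three steps.
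\begin{enumerate}
\item For $i\in R$, let $W_i$ be the set of endpoints of walks of length $h$ in $G_1$ that start at $i$ and afterwards stay in $L$. Thus $W_i=\{i\}$ if $h=0$. Define $W_j'$ for $j\in R$ in the same way from $G_2$.
\item Given \emph{seeds} $s,s'\in Q^\ell$, put
\[
Z_{ij}=\frac1\ell\sum_{a=1}^\ell\Bigl(\sum_{u\in W_i}A_{us_a}\Bigr)\Bigl(\sum_{u\in W_j'}B_{us_a'}\Bigr),\qquad i,j\in R.
\]
The list $\Lambda_i$ is $\{j\in R:Z_{ij}\ge\gamma D\}$ if this set has at most $\beta n$ elements, and is empty otherwise.
\item Let $\Gamma$ be the principal submatrix of $A\otimes B$ on $\{(i,j):i\in R,\ j\in\Lambda_i\}$. Let $\cT$ be the maximum of $\|\Gamma\|$ over all seeds, where an empty matrix has norm $0$.
\end{enumerate}
In each graph, the lists use no pair inside $R$, while the entries of $\Gamma$ use only such pairs. The next two propositions are proved in Appendix~\ref{app}.

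\begin{proposition}\label{prop:null}
Uniformly over the seeds, $\cP_0(\|\Gamma\|\ge3C^2\sqrt\beta\,n)\le n^{-\omega(1)}$.
\end{proposition}

\begin{proposition}\label{prop:lists}
Under $\cH_1$, with high probability there are seeds for which $I=\{i\in R:\pi(i)\in\Lambda_i\}$ has at least $n/20$ elements.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
There are at most $n^{2\ell}$ choices of seeds. By Proposition~\ref{prop:null} and a union bound, $\cT<\rho n/40$ with high probability under $\cH_0$.

Under $\cH_1$, condition on $\pi$ and on all $(A_e,B_{\pi(e)})$ with $e\not\subseteq R\cap\pi^{-1}(R)$. This determines the lists for all seeds. Choose seeds as in Proposition~\ref{prop:lists}; the pairs inside $I$ are still unexposed. The indicator of $\{(i,\pi(i)):i\in I\}$ has Rayleigh quotient
\[
\frac1{|I|}\sum_{i,i'\in I}A_{ii'}B_{\pi(i)\pi(i')}
\]
for $\Gamma$. Its mean is $\rho(|I|-1)$ and its variance is at most $2/p\le2n$. By Chebyshev's inequality, $\cT\ge\rho n/21$ with high probability.

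Take $\tau=\rho n/30$. The test computes at most $n^{2\ell}$ norms of matrices of order at most $n^2$, and constant relative accuracy suffices. So it runs in polynomial time.
\end{proof}

\section{Discussion and Open Questions}\label{sec:discussion}

Both proofs use $p\ge n^{-1+\delta}$ in the same way. Paths of about $1/\delta$ edges connect a vertex to much of the graph and lose only a constant factor of correlation. The first proof recovers that factor with many motifs, and the second with short lists. We leave two questions.
\begin{itemize}
\item \emph{Recovery.} Does a leading eigenvector of $\Gamma$ give a comparably short proof of the exact recovery theorem of~\cite{DL}?
\item \emph{Running time.} For fixed $\delta$, both tests take time $n^{\mathrm{poly}(1/\rho)}$, and the degree of the polynomial grows like $1/\delta$. What is the smallest possible degree?
\end{itemize}

\appendix
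\section{Proofs of the Propositions in Section~\ref{sec:spectral}}\label{app}

\subsection{Proof of Proposition~\ref{prop:null}}

Condition on the pairs not inside $R$ in both graphs, which fixes the lists. In this proof $A$ and $B$ denote the restrictions to $R\times R$. They are independent and keep their original laws. Let $B^{ii'}$ be the submatrix of $B$ with rows $\Lambda_i$ and columns $\Lambda_{i'}$. Apply Lemma~\ref{lem:norm} to the principal submatrix on $\Lambda_i\cup\Lambda_{i'}$, and take a union bound over $i,i'$. Outside an event of probability $\exp(-\Omega(n^\delta))$,
\[
\|B^{ii'}\|\le\lambda:=C\sqrt{2\beta n}\qquad\text{for all }i,i'\in R.
\]
Fix such a $B$ and let $r=2\lceil\log^2n\rceil$. The $(i,i')$ block of $\Gamma$ is $A_{ii'}B^{ii'}$, so
\[
\E\tr\Gamma^r=\sum_{i_1,\dots,i_r\in R}\E[A_{i_1i_2}\cdots A_{i_ri_1}]\ \tr\bigl(B^{i_1i_2}\cdots B^{i_ri_1}\bigr).
\]
Each trace on the right is at most $n\lambda^r$. Each expectation on the right is nonnegative, because all moments of $A_e$ are nonnegative when $p\le1/2$. Therefore
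\[
\E\|\Gamma\|^r\le\E\tr\Gamma^r\le n\lambda^r\,\E\tr A^r\le n^2\lambda^r\,\E\|A\|^r .
\]
Since $\|A\|\le n^2$ always, Lemma~\ref{lem:norm} gives $\E\|A\|^r\le(C\sqrt n)^r+n^{2r+1}e^{-cn^\delta}\le2(C\sqrt n)^r$ for large $n$. By Markov's inequality, $\|\Gamma\|\ge2\lambda C\sqrt n$ has probability at most $2n^22^{-r}=n^{-\omega(1)}$. Finally, $2\lambda C\sqrt n\le3C^2\sqrt\beta\,n$. \qed

\subsection{Proof of Proposition~\ref{prop:lists}}

Rename each vertex $\pi(u)$ of $G_2$ as $u$. The matching becomes the identity, and the partition used in $G_2$ becomes $Q',L',R'$. The sets $Q_0=Q\cap Q'$, $L_0=L\cap L'$ and $R_0=R\cap R'$ have hypergeometric sizes with mean $n/9+O(1)$ and variance $O(n)$. So we may fix $\pi$ and assume that each has at least $n/10$ elements.

\medskip\noindent\textbf{Step 1: the neighborhoods.} We claim that with high probability, for all $i\in R_0$ and $j\in R'$,
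\begin{equation}\label{eq:W}
|W_i|,|W_j'|\le D,\qquad \sum_{j'\in R'}|W_i\cap W_{j'}'|\le D^2,\qquad \rho\,|W_i\cap W_i'|\ge2\gamma D .
\end{equation}
By the Chernoff bound, both graphs have maximum degree at most $\Delta$ with high probability. Then at most $D$ walks of length $h$ start at any vertex, which gives the first two bounds.

For the third, note that $G_1\cap G_2$ is an Erd\H{o}s--R\'enyi graph of density $p^2+\rho p(1-p)\ge\rho p$. Let $N(U)$ be the set of vertices of $L_0$ that have a neighbor in $U$ in this graph. Suppose $1\le|U|\le1/p$, so that $|U|=o(n)$. Each of the at least $n/12$ vertices of $L_0\setminus U$ lies in $N(U)$ independently, with probability at least $1-e^{-\rho p|U|}\ge\rho p|U|/2$. By the Chernoff bound,
\[
|N(U)|\ge\rho\Delta|U|/100
\]
except with probability $\exp(-\Omega(n^\delta|U|))$. There are at most $n^u$ sets of size $u$, so with high probability this holds for all such $U$. Now apply $N$ to $\{i\}$ a total of $h$ times. Each set to which it is applied has size at most $D/\Delta\le1/p$. The result lies in $W_i\cap W_i'$ and has at least $(\rho/100)^hD$ elements. Since $h\le1/\delta$, this proves \eqref{eq:W}.

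\medskip\noindent\textbf{Step 2: the seeds.} Condition on all pairs disjoint from $Q_0$ in both graphs. This determines the sets $W_i,W_j'$, which avoid $Q_0$, and we assume \eqref{eq:W}. Take distinct $s_1,\dots,s_\ell\in Q_0$ and $s'=s$. Then $Z_{ij}$ is an average of $\ell$ independent terms of mean $\rho|W_i\cap W_j'|$. Each term is a product of two sums of at most $D$ independent standardized entries. By \eqref{eq:D}, the fourth moment of such a sum is at most $3D^2+D/p\le5D^2/\eta$. By Cauchy--Schwarz, $\Var Z_{ij}\le5D^2/(\eta\ell)\le\eta^2D^2$. Hence, for $i\in R_0$,
\[
\E\bigl|Z_{ii}-\rho|W_i\cap W_i'|\bigr|\le\eta D,\qquad
\sum_{j\in R'}\E|Z_{ij}|\le D^2+\eta nD\le2\eta nD .
\]
We have $i\in\Lambda_i$ unless $Z_{ii}<\gamma D$ or more than $\beta n$ of the $Z_{ij}$ reach $\gamma D$. By Markov's inequality,
\[
\mathbb P(i\notin\Lambda_i)\le\frac\eta\gamma+\frac{2\eta}{\beta\gamma}\le\frac14 .
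\]
By Markov's inequality again, $|I|\ge|R_0|/2\ge n/20$ with probability at least $1/2$. This event depends only on the pairs joining the seeds to $[n]\setminus Q_0$, so disjoint seed tuples give independent trials. The set $Q_0$ contains $\lfloor n/(10\ell)\rfloor$ disjoint tuples, and with high probability one of them succeeds. \qed

\begin{thebibliography}{MWXY24}

\bibitem[AKS98]{AKS}
N.~Alon, M.~Krivelevich, and B.~Sudakov.
Finding a large hidden clique in a random graph.
\emph{Random Structures \& Algorithms}, 13:457--466, 1998.

\bibitem[BCL$^+$19]{BCL}
B.~Barak, C.-N. Chou, Z.~Lei, T.~Schramm, and Y.~Sheng.
(Nearly) efficient algorithms for the graph matching problem on correlated random graphs.
\emph{Advances in Neural Information Processing Systems}, 32, 2019. arXiv:1805.02349.

\bibitem[BvH16]{BvH}
A.~S. Bandeira and R.~van Handel.
Sharp nonasymptotic bounds on the norm of random matrices with independent entries.
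\emph{The Annals of Probability}, 44(4):2479--2506, 2016.

\bibitem[CKMP18]{CKMP}
D.~Cullina, N.~Kiyavash, P.~Mittal, and H.~V. Poor.
Partial recovery of Erd\H{o}s--R\'enyi graph alignment via $k$-core alignment.
arXiv:1809.03553, 2018.

\bibitem[DL23]{DL}
J.~Ding and Z.~Li.
A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation.
arXiv:2306.00266, 2023.

\bibitem[FQR$^+$16]{Feizi}
S.~Feizi, G.~Quon, M.~Recamonde-Mendoza, M.~M\'edard, M.~Kellis, and A.~Jadbabaie.
Spectral alignment of graphs.
arXiv:1602.04181, 2016.

\bibitem[HJLL26]{HJLL}
D.~Huang, A.~Jiao, S.~Li, and Z.~Li.
Graph matching in random geometric graphs I: Efficient algorithms.
arXiv:2610.16675, 2026.

\bibitem[HY25]{HY}
D.~Huang and P.~Yang.
Testing correlation in graphs by counting bounded degree motifs.
arXiv:2510.25289, 2025.

\bibitem[Jan94]{Jan}
S.~Janson.
Orthogonal decompositions and functional limit theorems for random graph statistics.
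\emph{Memoirs of the American Mathematical Society}, 111(534), 1994.

\bibitem[LH05]{LH}
M.~Leordeanu and M.~Hebert.
A spectral technique for correspondence problems using pairwise constraints.
In \emph{IEEE International Conference on Computer Vision}, 2005.

\bibitem[MWXY24]{MWXY}
C.~Mao, Y.~Wu, J.~Xu, and S.~H. Yu.
Testing network correlation efficiently via counting trees.
\emph{The Annals of Statistics}, 52(6):2483--2505, 2024. arXiv:2110.11816.

\bibitem[MX18]{MX}
E.~Mossel and J.~Xu.
Seeded graph matching via large neighborhood statistics.
arXiv:1807.10262, 2018.

\bibitem[Ruc88]{Ruc}
A.~Ruci\'nski.
When are small subgraphs of a random graph normally distributed?
\emph{Probability Theory and Related Fields}, 78:1--10, 1988.

\end{thebibliography}
\end{document}
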